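\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\ccA{{\cal A}}
\def\ccE{{\cal E}}
\def\ccS{{\cal S}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf Sudakov minoration with high probability for unconditional log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $X$ be an unconditional log-concave random vector, and consider $N\gs e^p$ linear forms in $X$, $p\gs 1$,
whose mutual $L_p$ distances are at least $A$. Sudakov minoration says that the range of these forms is at least of order $A$ on average.
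We show that the range is at most $\va A$ only with probability $2N^{-1+K\va\log(e/\va)}$ or less, where $0<\va\ls 1$ and $K$ is an absolute constant.
An example gives probability at least $N^{-1+\va/22}$. So the limiting exponent $-1$ is optimal, and the correction to it is optimal up to the logarithm.
\end{abstract}

\section{Introduction}\label{sect0}

Let $X=(X_1,\dots,X_n)$ be a random vector whose law is log-concave, so that on its affine hull it has a density $e^{-U}$ with $U$ convex.
We call $X$ unconditional if changing the signs of its coordinates does not affect its law. For a finite set $T\subset\R^n$ write $X_t=\langle t,X\rangle$, $t\in T$, and
$$
\Delta_T(x)=\max_{s,t\in T}\langle t-s,x\rangle,\qquad x\in\R^n.
$$
Thus $\Delta_T(X)$ is the range of the process, and $\E\Delta_T(X)=2\E\max_{t\in T}X_t$ when $X$ is symmetric. Suppose that for some $p\gs1$ and $A>0$
\begin{equation}\label{sep}
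|T|\gs e^p\quad\mbox{and}\quad \|X_t-X_s\|_p\gs A\quad\mbox{for all distinct }s,t\in T.
\end{equation}
Sudakov minoration is the assertion that (\ref{sep}) forces
\begin{equation}\label{smp}
\E\max_{t\in T}X_t\gs K^{-1}A
\end{equation}
with an absolute constant $K$. It was conjectured for log-concave vectors by Lata{\l}a \cite{L14}; see also Mendelson, Milman and Paouris \cite{MMP}.
The results closest to ours are the following.
\begin{enumerate}
\item Independent coordinates. The Gaussian case is due to Sudakov \cite{Sud}. Talagrand treated random signs and densities proportional to $\exp(-|x|^\alpha)$, $\alpha\gs 1$ (see \cite{LT,T94}), and Lata{\l}a \cite{L97} all symmetric variables with log-concave tails.
\item Larger sets. For unconditional log-concave $X$, (\ref{smp}) holds if $|T|\gs\exp(p^2)$, see \cite{L14,B14}.
\item Common witness. For such $X$, Bednorz \cite{B14} reduced the problem to points with thin supports. His main result \cite[Theorem 5]{B14} assumes that the supports form a class of VC dimension $v$, that $|T|\gs\exp(Cv\log(1+p))$, and that every point has a common witness, that is, one vector of thresholds which separates it from all its significant neighbours. It bounds from below the expected supremum of the sums over differences of supports.
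\item The unconditional class. In a recent manuscript, which they describe as a proof candidate, Bednorz, Martynek and Meller \cite{BMM} construct common witnesses and obtain (\ref{smp}) for all unconditional log-concave $X$. Bednorz \cite{B26} gives two-sided estimates of $\E\max_{t\in T}X_t$ in this class.
\item Lower tails. By the small ball inequality of \cite{L99}, (\ref{smp}) gives $\P(\Delta_T(X)\ls\va A)\ls C\va$ for symmetric log-concave $X$. This bound does not improve as $T$ grows. For Gaussian vectors much more is known, since small ball probabilities are tied to metric entropy by the theorem of Kuelbs and Li \cite{KL} and entropy duality \cite{AMS}; see also \cite{Mou}.
\end{enumerate}
We ask with what probability the minoration can fail. Theorem \ref{main} states that for every unconditional log-concave $X$, condition (\ref{sep}) alone implies
\begin{equation}\label{goal}
\P(\Delta_T(X)\ls\va A)\ls 2\,|T|^{-1+K\va\log(e/\va)},\qquad 0<\va\ls1.
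\end{equation}
Neither the supports nor the diameter of $T$ are restricted, and no witness is assumed. The bound contains (\ref{smp}) for this class. It also shows that the lower bound on the expected range survives conditioning on any event of probability at least $4|T|^{-1+\eta}$, with a constant depending only on $\eta$. By Proposition \ref{example}, the exponent in (\ref{goal}) cannot be smaller than $-1+\va/22$. We do not know whether the factor $\log(e/\va)$ is needed, and we prove nothing for vectors that are not unconditional.
\smallskip

\noindent
The proof does not use the main theorems of \cite{BMM,B26}, nor any earlier case of (\ref{smp}). It takes from \cite{B14} the random rounding of coordinates and the counting of active witnesses. It also uses one lemma from \cite{BMM} and one from \cite{B26}, and we include the proofs of both. The main new step is a Fourier argument which reduces the problem to thin supports while keeping the exponent $-1$.
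\smallskip

\noindent
Section \ref{sect1} gathers the facts on log-concave vectors that we need. Section \ref{sect2} contains the reduction to thin supports. Section \ref{sect3} deals with random signs, and Section \ref{sect4} with dependent magnitudes. In Section \ref{sect5} we prove (\ref{goal}), give the example and draw two consequences.
\smallskip

\noindent
All constants are absolute. We keep $K$ for the final statements. The constants $C_0,C_1,\dots$ are at least $1$ and are fixed throughout, while $\bar C_0,\bar C_1,\dots$ are local to a proof.

\section{Basic tools}\label{sect1}

In Sections \ref{sect1}--\ref{sect4} the vector $X$ is unconditional, log-concave and isotropic, i.e. $\E X_i^2=1$ for all $i$. It then has a log-concave density $f$ which is even in each $x_i$ and non-increasing in each $|x_i|$. Moreover $X$ has the law of $\sigma Y$, where $Y=(|X_i|)_{i\ls n}$ and $\sigma$ is uniform on $\{-1,1\}^n$ and independent of $Y$.

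Products of vectors and inequalities between them are meant coordinatewise. For $w\in\R^n$ and $S\subset\{1,\dots,n\}$ we put $w(S)=\sum_{i\in S}w_i$, and $w1_S$ is the restriction of $w$ to $S$. By $\ccE$ we denote a vector with density $2^{-n}e^{-\|x\|_1}$.

Two elementary facts will be used repeatedly. First,
\begin{equation}\label{pz}
\P(Z\gs a/2)\gs a/2\quad\mbox{whenever }0\ls Z\ls 1\mbox{ and }\E Z\gs a.
\end{equation}
Second, if $|J|\ls v$ and $0<m\ls v$, then
\begin{equation}\label{count}
|\{D\subset J:\ |D|\ls m\}|\ls (v/m)^m(1+m/v)^{|J|}\ls (ev/m)^m.
\end{equation}

\subsection{Bobkov--Nazarov bounds}

The following estimates come from \cite{Bob}; for the derivation of (\ref{bn2}) see \cite[Section 2.1]{B14}. For $u\in\R^n_+$, $t\in\R^n$ and $p\gs1$,
\begin{gather}
f(0)\ls C_0^n,\qquad \P(Y\gs u)\ls \exp(-\|u\|_1/C_0),\label{bn1}\\
\|X_t\|_p\ls C_0(p\|t\|_\infty+\sqrt p\,\|t\|_2).\label{bn2}
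\end{gather}
All the signs on a set $S$ are positive with probability $2^{-|S|}$. Hence
\begin{equation}\label{bn3}
\|Y(S)\|_p\ls 2\|X(S)\|_p\ls 4C_0p\quad\mbox{if }|S|\ls p.
\end{equation}
We also need the decay of the characteristic function.

\begin{lema}\label{char}
For every $h\in\R^n$,
$$
|\E e^{\mathrm{i}X_h}|\ls\exp\Big(-C_1^{-1}\sum_{i=1}^n\min\{h_i^2,1\}\Big).
$$
\end{lema}
\begin{dwd}
For $x\in\R_+^n$, log-concavity and the bound $f\ls f(0)$ give
$$
\P(Y\gs x/2)=\int_{\R^n_+}f\Big(\frac{x+z}2\Big)dz\gs\sqrt{f(x)}\int_{\R_+^n}\sqrt{f(z)}\,dz\gs2^{-n}\sqrt{f(x)/f(0)}.
$$
So (\ref{bn1}) yields $f(x)\ls\prod_i 4C_0e^{-|x_i|/C_0}$ on $\R^n$. The same holds for every coordinate marginal of $X$.

For $0<\gamma\ls 1$ let $B_i=\{x\in\R:|\sin(h_ix)|<\gamma\min\{|h_i|,1\}\}$. This set is empty if $h_i=0$. Otherwise it is covered by the intervals of length $\pi\gamma\min\{1,|h_i|^{-1}\}$ centred at the points of $\pi h_i^{-1}\Z$. Summing a geometric series we get $\int_{B_i}e^{-|x|/C_0}dx\ls\bar C_0\gamma$. We can therefore fix an absolute $\gamma$ such that
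$$
\P(X_i\in B_i\mbox{ for all }i\in I)\ls2^{-|I|}\quad\mbox{for every }I\subset\{1,\dots,n\}.
$$
Put $w_i=\frac12\gamma^2\min\{h_i^2,1\}$. Since $|\cos|\ls1-\frac12\sin^2$, we have $|\cos(h_ix)|\ls1-w_i+w_i1_{B_i}(x)$. Averaging over the signs and then expanding the product,
$$
|\E e^{\mathrm{i}X_h}|=\Big|\E\prod_i\cos(h_iX_i)\Big|\ls\E\prod_i\big(1-w_i+w_i1_{B_i}(X_i)\big)\ls\prod_i\Big(1-\frac{w_i}2\Big).
$$
\end{dwd}

\subsection{Moments}

A moment of a linear form with thin support is certified by a single vector of thresholds, called a witness. This is a result of Lata{\l}a \cite{L12}, also stated as \cite[Theorem 1]{B14}.

\begin{theo}\label{latala}
If $p\gs2$, $|I|\ls p$ and $k\in(0,\infty)^n$, then
$$
\Big\|\sum_{i\in I}k_iX_i\Big\|_p\ls C_2\max\{w(I):\ w\in\R_+^n,\ \P(kY\gs w)\gs e^{-p}\}.
$$
\end{theo}

The comparison of weak and strong moments will be used once. We quote it in the form proved by Zhang \cite[Theorem 1.1]{Zh}.

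\begin{theo}\label{zhang}
For every seminorm $N$ on $\R^n$ and every $p\gs1$,
$$
\|N(X)\|_p\ls\E N(X)+(2+2e)\sup\{\|X_t\|_p:\ |\langle t,\cdot\rangle|\ls N\}.
$$
\end{theo}

The older bound of Lata{\l}a \cite{L11} for unconditional isotropic vectors, which has $\E N(\ccE)$ in place of $\E N(X)$ and other absolute constants, would serve equally well.

\subsection{Peakedness}

The next lemma is a special case of a theorem of Proschan \cite{Pro}, extended to $\R^n$ by Olkin and Tong \cite{OT}. It is important for us that it loses nothing in probability.

\begin{lema}\label{peak}
If $W$ is a finite convex combination of independent copies of $X$, then $\P(W\in B)\gs\P(X\in B)$ for every symmetric convex set $B$.
\end{lema}
\begin{dwd}
Let $X'$ be an independent copy of $X$ and let $0\ls a\ls1$. For each $z$ the function $G_z(y)=\int1_B(x+y)f(x+z)f(x-z)dx$ is even, and it is log-concave by Pr\'ekopa's theorem. Hence
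$$
\P(aX+(1-a)X'\in B)=2^n\!\int G_z((2a-1)z)\,dz\gs2^n\!\int G_z(z)\,dz=\P(X\in B).
$$
In general write $W=aX+(1-a)W'$, where $W'$ is a shorter convex combination independent of $X$. The function $g(y)=\P(aX+(1-a)y\in B)$ is even and log-concave, so its superlevel sets are symmetric and convex. By induction $\P(W\in B)=\E g(W')\gs\E g(X')\gs\P(X\in B)$.
\end{dwd}

\subsection{Concentration}

For the signs we use Talagrand's inequality \cite{T88}: if $E\subset\{-1,1\}^n$ is nonempty, then
\begin{equation}\label{tal}
\E\exp\Big(\frac1{16}\min_{y\in\mathrm{conv}E}\|\sigma-y\|_2^2\Big)\ls\frac1{\P(\sigma\in E)}.
\end{equation}
For the magnitudes we use a version of a lemma of Bednorz \cite[Lemma 2.7]{B26}, with his proof.

\begin{lema}\label{magn}
Let $B,G\subset(0,\infty)^n$ be Borel sets with $\P(Y\in B)\P(Y\in G)\gs e^{-v}$. Then there exist $x\in B$, $y\in G$ and a set $J$ with $|J|\ls9v$ such that $x_i/4\ls y_i\ls4x_i$ for all $i\notin J$.
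\end{lema}
\begin{dwd}
Let $m$ be the least number of indices with $y_i/x_i\notin[\frac14,4]$, over all $x\in B$ and $y\in G$. The vector $\sqrt Y$ has density $g(z)=4^nf(z^2)\prod_iz_i$ on $(0,\infty)^n$. The function $z\mapsto f(z^2)$ is log-concave there, because $f$ is log-concave and non-increasing in each coordinate. If $z_i/z_i'\notin[\frac12,2]$, then $\frac12(z_i+z_i')\gs(\frac98z_iz'_i)^{1/2}$. Consequently
$$
g\Big(\frac{z+z'}2\Big)\gs\Big(\frac98\Big)^{m/2}\sqrt{g(z)g(z')}\quad\mbox{whenever }z^2\in B,\ z'^2\in G.
$$
The Pr\'ekopa--Leindler inequality gives $1\gs(9/8)^{m/2}e^{-v/2}$, so $m\ls9v$.
\end{dwd}

\section{Reduction to thin supports}\label{sect2}

The reduction in \cite{B14} starts from the minoration for Bernoulli processes, which concerns expectations. We replace it with a mean square estimate for exponential sums. The first lemma holds for an arbitrary distribution. Its proof uses the classical Phragm\'en--Lindel\"of factor $\exp(-a\sqrt{1-z^2})$, transferred to the disc.

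\begin{lema}\label{fourier}
For every random vector $W$ in $\R^n$, every nonempty finite $T\subset\R^n$ and every $a\gs0$,
$$
\P(\Delta_T(W)\ls a)\ls\frac{e^a}{|T|^2}\sum_{s,t\in T}\ \sup_{|\lambda|\gs1}\big|\E e^{\mathrm{i}\lambda\langle t-s,W\rangle}\big|.
$$
\end{lema}
\begin{dwd}
For $\xi\in[-a,a]$ the function
$$
F(\zeta)=\frac{2\mathrm{i}\xi\zeta-a(1-\zeta^2)}{1+\zeta^2}
=-\frac{a+\xi}2\cdot\frac{1-\mathrm{i}\zeta}{1+\mathrm{i}\zeta}-\frac{a-\xi}2\cdot\frac{1+\mathrm{i}\zeta}{1-\mathrm{i}\zeta}
$$
is holomorphic in the open unit disc and has non-positive real part there. The mean value property of $e^F$ and bounded convergence give
\begin{equation}\label{mean}
e^{-a}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm{i}\xi/\cos\theta}\,e^{\mathrm{i}a\tan\theta}\,d\theta .
\end{equation}
For $x\in\R^n$ and real $\lambda$ put
$$
g_x(\lambda)=\frac1{|T|^2}\sum_{s,t\in T}e^{\mathrm{i}\lambda\langle t-s,x\rangle}=\Big|\frac1{|T|}\sum_{t\in T}e^{\mathrm{i}\lambda\langle t,x\rangle}\Big|^2\gs0.
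$$
If $\Delta_T(x)\ls a$, we may average (\ref{mean}) over $\xi=\langle t-s,x\rangle$ and take absolute values. Thus, for every $x$,
$$
e^{-a}1_{\{\Delta_T(x)\ls a\}}\ls\frac1{2\pi}\int_0^{2\pi}g_x(1/\cos\theta)\,d\theta .
$$
Put $x=W$ and take expectations.
\end{dwd}

The bound of Lemma \ref{char} does not decay as a coordinate of $h$ tends to infinity. By Lemma \ref{peak} we may pass, at no cost, to a smoother vector for which it does. The result is a dichotomy: either the small ball probability is not much larger than $1/|T|$, or $T$ contains many points which are close to thinly supported vertices of one box.

\begin{prop}\label{reduce}
Let $T$ be a finite set with $\|t-s\|_2>1$ for all distinct $s,t\in T$. Let $L\gs1$ and $\delta>0$, and suppose that
$$
g:=\log\big(|T|\,\P(\Delta_T(X)\ls\delta)\big)-C_3L\delta>\log2.
$$
Then there exist $t^0\in T$, $k\in(\Z\setminus\{0\})^n$, an integer $r\gs1$ and a set $T'\subset T$ such that:
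\begin{enumerate}
\item $\log|T'|\gs g+Lr$;
\item every $t\in T'$ has the form $t=t^0+k1_{S(t)}+u(t)$, where
$$
\sum_{i\in S(t)}|k_i|^{1/2}\ls r,\qquad\|u(t)\|_\infty\ls1,\qquad\|u(t)\|_2^2\ls r.
$$
\end{enumerate}
\end{prop}
\begin{dwd}
Put $\psi(h)=\sum_i\min\{h_i^2,|h_i|^{1/2}\}$.
\smallskip

\noindent{\bf Step 1.} Let $M$ be a positive integer, and let $j_0\gs1$ be an integer with $j_0^2\gs\|t-s\|_\infty$ for all $s,t\in T$. With independent copies $X^{j,m}$ of $X$ define
$$
W=\sum_{j=1}^{j_0}\sum_{m=1}^Mj^{-2}X^{j,m}.
$$
The coefficients add up to at most $2M$, so $\P(\Delta_T(W)\ls2M\delta)\gs\P(\Delta_T(X)\ls\delta)$ by Lemma \ref{peak}. For $|x|\ls j_0^2$ we have
$$
\sum_{j=1}^{j_0}\min\{x^2j^{-4},1\}\gs\frac12\min\{x^2,|x|^{1/2}\}.
$$
To see this, use the term $j=1$ when $|x|\ls1$, and the terms $j\ls|x|^{1/2}$ otherwise. Lemma \ref{char} now shows that $|\E e^{\mathrm{i}\lambda\langle h,W\rangle}|\ls\exp(-M\psi(h)/(2C_1))$ for $h\in T-T$ and $|\lambda|\gs1$. By Lemma \ref{fourier} there exists $t^0\in T$ with
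\begin{equation}\label{heavy}
\sum_{t\in T}\exp\Big(-\frac M{2C_1}\psi(t-t^0)\Big)\gs e^{-2M\delta}\,|T|\,\P(\Delta_T(X)\ls\delta).
\end{equation}

\noindent{\bf Step 2.} We round at random, as in \cite[Section 3]{B14}. For $t\in T$ let $S(t)=\{i:|t_i-t_i^0|\gs1\}$. Let $T_k$ be the set of those $t\in T$ for which, for every $i\in S(t)$, rounding $t_i-t^0_i$ to an integer towards zero gives $k_i$.

Choose the $k_i$ independently, with $\P(k_i=l)$ proportional to $\exp(-|l|^{1/2})$ for $l\in\Z\setminus\{0\}$. Then $\P(k_i=l)\gs\exp(-\bar C_0|l|^{1/2})$, and so $\P(t\in T_k)\gs\exp(-\bar C_0\psi(t-t^0))$. Take $M=\lceil2C_1(2L+2+\bar C_0)\rceil$, and take $C_3$ so large that $2M\ls C_3L$ for all $L\gs1$. By (\ref{heavy}), some realization of $k$ satisfies
\begin{equation}\label{heavy2}
\sum_{t\in T_k}e^{-(2L+2)\psi(t-t^0)}\gs e^g.
\end{equation}

\noindent{\bf Step 3.} Let $N_r=|\{t\in T_k:\psi(t-t^0)\ls r\}|$. Since $\psi(h)\ls1$ implies $\|h\|_2\ls1$, we have $N_1=1$. If $N_r<e^{g+Lr}$ held for all $r\gs2$, the sum in (\ref{heavy2}) would be at most
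$$
1+\sum_{r\gs2}N_re^{-(2L+2)(r-1)}\ls1+e^g\sum_{r\gs2}e^{-r}<e^g.
$$
Hence $N_r\gs e^{g+Lr}$ for some $r$, and we let $T'$ be the set counted by $N_r$. For $t\in T'$ put $u(t)=t-t^0-k1_{S(t)}$. Then $\|u(t)\|_\infty\ls1$, and both $\sum_{i\in S(t)}|k_i|^{1/2}$ and $\|u(t)\|_2^2$ are at most $\psi(t-t^0)\ls r$.
\end{dwd}

The remainders $u(t)$ contribute little on average. However, we work on an event of very small probability, and there they may be large. Passing to the difference of two copies of $X$ removes this difficulty.

\begin{lema}\label{remainder}
Let $1\ls q\ls p$, and let $Q$ be a nonempty set of at most $e^q$ vectors $u$ with $\|u\|_\infty\ls1$ and $\|u\|_2^2\ls q$. Let $B$ be a symmetric convex set with $\P(X\in B)\gs e^{-p}$. If $X'$ is an independent copy of $X$, then
$$
\P\Big(X-X'\in2B,\ \max_{u\in Q}|\langle u,X-X'\rangle|\ls C_4q\Big)\gs e^{-10p}.
$$
\end{lema}
\begin{dwd}
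By (\ref{bn2}), $\E\max_{u\in Q}|X_u|\ls|Q|^{1/q}\max_{u\in Q}\|X_u\|_q\ls2eC_0q$. The same holds for $\ccE/\sqrt2$ and for a standard Gaussian vector $\Gamma$. Thus the set
$$
V=\{x:\ \max_{u\in Q}|\langle u,x\rangle|\ls8eC_0q\}
$$
contains each of $\ccE$ and $\Gamma$ with probability at least $\frac12$.

We now use the standard shift argument from the proof of the dual Sudakov inequality \cite[Section 3.3]{LT}. Since $V$ is symmetric,
$$
\P(\ccE\in z+V)\gs\tfrac12e^{-\|z\|_1},\qquad\P(\Gamma\in z+V)\gs\tfrac12e^{-\|z\|_2^2/2}.
$$
Let $B_1^n$ and $B_2^n$ be the unit balls of $\ell_1^n$ and $\ell_2^n$. Maximal families of disjoint translates of $V$ show that $pB_1^n$ is covered by at most $2e^p$ translates of $2V$, and $\sqrt pB_2^n$ by at most $2e^{p/2}$. So $V'=V+pB_1^n+\sqrt pB_2^n$ is covered by at most $4e^{3p/2}$ translates of $5V$.

Let $N$ be the seminorm with unit ball $V'$. As $V\subset V'$, both $\E N(X)$ and $\E N(\ccE)$ are at most $1$. If $|\langle t,\cdot\rangle|\ls N$, then $p\|t\|_\infty+\sqrt p\|t\|_2\ls1$, and so $\|X_t\|_p\ls C_0$. Theorem \ref{zhang} and Chebyshev's inequality give $\P(X\notin\bar C_0V')\ls e^{-2p}$. Therefore, for some $z$,
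$$
\P\big(X\in B\cap(z+5\bar C_0V)\big)\gs\frac{e^{-p}-e^{-2p}}{4e^{3p/2}}\gs e^{-5p}.
$$
If both $X$ and $X'$ fall into this set, then $X-X'\in2B\cap10\bar C_0V$.
\end{dwd}

\section{Independent signs}\label{sect3}

Once the magnitudes are fixed, a thinly supported point gives a sum $\sum_{i\in S}b_i\sigma_i$. We show that if such sums are close together with probability $e^{-v}$, then many of the sets have almost all their weight on a common part. The probability enters the estimate only through $\log v$. The repeated passage to lighter fragments is in the spirit of the work of Park and Pham \cite{PP} on selector processes.

\begin{prop}\label{signs}
Let $1\ls r\ls v$, $\delta>0$ and $b\in\R^n_+$. Let $\ccA$ be a nonempty family of subsets of $\{1,\dots,n\}$ such that:
\begin{enumerate}
\item for every $S\in\ccA$ and $s\gs1$ there is $S^{s}\subset S$ with $|S^{s}|\ls r/\sqrt s$ and $b(S\setminus S^{s})\ls s\delta$;
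\item with probability at least $e^{-v}$, $|(b\sigma)(S)-(b\sigma)(S')|\ls\delta$ for all $S,S'\in\ccA$.
\end{enumerate}
Then there is a set $D$ such that at least $|\ccA|\exp(-C_5r\log(ev/r))$ sets $S\in\ccA$ satisfy $D\subset S$ and $b(S\setminus D)\ls15\delta$.
\end{prop}
\begin{dwd}
Put $s_l=(4/3)^l$, $\beta_l=20s_l\delta$ and $m_l=r/\sqrt{s_l}$. Let $l_0\gs0$ be the largest integer with $m_{l_0}\gs1$. Say that a nonempty family $\ccA'\subset\ccA$ has level $l$ if there is a set $D$ with $D\subset S$ and $b(S\setminus D)\ls\beta_l$ for all $S\in\ccA'$. For $s=s_{l_0+1}$ all the sets $S^s$ are empty, so $\ccA$ has level $l_0$, with $D=\emptyset$.

Suppose that $\ccA'$ has level $l$, where $0\ls l\ls l_0$. Write $\beta=\beta_l$, $m=m_l$ and $H_S=S^{s_l}\setminus D$. We look for a large subfamily of level $l-1$.

Fix $S_0\in\ccA'$. Let $E$ be the set of sign vectors which satisfy the inequalities in the second assumption together with $(b\sigma)(S_0\setminus D)\ls0$. By symmetry $\P(\sigma\in E)\gs\frac12e^{-v}$. Since $D$ is contained in all members of $\ccA'$,
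\begin{equation}\label{oneside}
(by)(S\setminus D)\ls\delta\quad\mbox{for all }S\in\ccA',\ y\in\mathrm{conv}E.
\end{equation}
For $x\in\{-1,1\}^n$ let $\ccA'(x)=\{S\in\ccA':x=1\mbox{ on }H_S\}$. As $|H_S|\ls m$, (\ref{pz}) shows that $|\ccA'(\sigma)|\gs2^{-m-1}|\ccA'|$ with probability at least $2^{-m-1}$. By (\ref{tal}) we can find $x$ with $|\ccA'(x)|\gs2^{-m-1}|\ccA'|$ and $y\in\mathrm{conv}E$ with
$$
\|x-y\|_2^2\ls16\big(v+(m+2)\log2\big)\ls50v.
$$
The set $J=\{i:|x_i-y_i|>\frac12\}$ has at most $200v$ elements. If $S\in\ccA'(x)$, then $y_i\gs\frac12$ on $H_S\setminus J$, while $y_i\gs-1$ everywhere. So (\ref{oneside}) gives
$$
\tfrac32\,b(H_S\setminus J)\ls\delta+b(S\setminus D)\ls\tfrac{21}{20}\beta .
$$
By (\ref{count}), the intersection $H_S\cap J$ equals one fixed set $D'$ for a fraction at least $(200ev/m)^{-m}$ of $\ccA'(x)$. These sets $S$ contain $D\cup D'$, and
$$
b(S\setminus(D\cup D'))\ls b(H_S\setminus J)+b(S\setminus S^{s_l})\ls\tfrac7{10}\beta+\tfrac1{20}\beta=\beta_{l-1}.
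$$
We have found a family of level $l-1$ with at least $(800ev/m_l)^{-m_l}|\ccA'|$ members.

Apply this for $l=l_0,\dots,0$. We end at $\beta_{-1}=15\delta$. Since $m_l=r(3/4)^{l/2}$, the logarithm of the total loss is at most
$\sum_{l\gs0}m_l\log(800ev/m_l)\ls C_5r\log(ev/r)$.
\end{dwd}

\section{Common witness}\label{sect4}

Theorem \ref{latala} provides a witness for each pair of supports. In \cite{B14} it is assumed that one witness per support suffices. The construction of such witnesses is due to Bednorz, Martynek and Meller \cite[Lemma 3.1 and Proposition 3.2]{BMM}. We repeat their argument, because we need it for deleted sets $J$ which may be much larger than the supports.

\begin{lema}\label{witness}
Let $\ccS$ be a family of $e^q>1$ subsets of $\{1,\dots,n\}$, each with at most $r$ elements, where $r\gs1$. Let $W\subset\R^n_+$ be a compact convex set such that $0\ls w'\ls w\in W$ implies $w'\in W$. Let $a>0$, and suppose that for all distinct $S,S'\in\ccS$ some $w\in W$ satisfies $w(S\setminus S')\gs a$ or $w(S'\setminus S)\gs a$. Then there exist $w^S\in W$, $S\in\ccS$, such that
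\begin{equation}\label{spread}
\sum_{S\in\ccS}\exp\Big(-\frac{2q}a\,w^S(S\setminus J)\Big)\ls\Big(\frac{4ev}r\Big)^r\quad\mbox{whenever }v\gs r\mbox{ and }|J|\ls v.
\end{equation}
\end{lema}
\begin{dwd}
A code is a choice of pairwise distinct sets $I_S\subset S$, $S\in\ccS$. Write $I_S$ as an increasing word $(i_1,\dots,i_\ell)$. Let $n_j$ be the number of words of the code which have length $\ell$ and begin with $(i_1,\dots,i_j)$. Define $\tau^S\in\R^n_+$ by $\tau^S_{i_j}=\log(n_{j-1}/n_j)$ and $\tau^S_i=0$ for $i\notin I_S$. Then $\tau^S(I_S)=\log n_0\ls q$.

Given $J$, classify the words by their length, by the set $P$ of positions occupied by letters from $J$, and by the set of those letters. By (\ref{count}) there are at most $2^{r+1}(ev/r)^r\ls(4ev/r)^r$ classes. For a fixed class, generate a word of the given length letter by letter. At a position in $P$ write the prescribed letter, and stop if no word of the code of that length continues in this way. At any other position choose the letter with probability $n_j/n_{j-1}$. A word $I_S$ from the class is produced with probability $\exp(-\tau^S(S\setminus J))$. Hence
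$$
\sum_{S\in\ccS}\exp(-\tau^S(S\setminus J))\ls(4ev/r)^r .
$$
By convexity this holds on the convex hull ${\cal T}$ of the arrays $(\tau^S)_{S\in\ccS}$ of all codes. It remains to show that $\frac a{2q}{\cal T}$ meets the product set $W^{\ccS}$.

If it does not, there are $\xi^S\in\R^n$ such that for every code
\begin{equation}\label{hb}
\frac a{2q}\sum_S\langle\xi^S,\tau^S\rangle>\sum_Sh_S,\quad\mbox{where }h_S=\max_{w\in W}\langle\xi^S,w\rangle .
\end{equation}
Replacing $\xi^S$ by its positive part does not change $h_S$ and does not decrease the left side, so we may assume $\xi^S\gs0$. Let $I_S=\{i\in S:\xi^S_i\ls2h_S/a\}$. Then $w(S\setminus I_S)\ls a/2$ for all $w\in W$; this includes the case $h_S=0$. If $I_S=I_{S'}$, then $S\setminus S'\subset S\setminus I_S$ and $S'\setminus S\subset S'\setminus I_{S'}$, so the assumption forces $S=S'$. Thus the sets $I_S$ form a code. For this code $\langle\xi^S,\tau^S\rangle\ls2qh_S/a$ for every $S$, which contradicts (\ref{hb}).
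\end{dwd}

We can now treat thin supports. As in \cite{B14}, we count the witnesses which lie below the observed magnitudes. Lemma \ref{magn} takes the place of the exponential concentration used there.

\begin{prop}\label{thin}
Let $1\ls r\ls q\ls\min\{p,v\}$ and $C_6r\log(ev/r)\ls q$. Let $k\in[1,\infty)^n$, and let $\ccS$ be a family of $e^q$ sets with $\sum_{i\in S}k_i^{1/2}\ls r$ for all $S\in\ccS$. Put $T=\{k1_S:S\in\ccS\}$. If $\P(\Delta_T(X)\ls\delta)\gs e^{-v}$, then
$$
A:=\min_{s,t\in T,\ s\ne t}\|X_t-X_s\|_p\ls C_6\,p\,\Big(1+\frac\delta q\Big).
$$
\end{prop}
\begin{dwd}
We take $C_6\gs2$, so that $q\gs2$. Note that $|S|\ls r$ for all $S\in\ccS$.
\smallskip

\noindent{\bf Step 1.} The function $\Phi(w)=\P(kY\gs w)$ is continuous, non-increasing and log-concave on $\R^n_+$, and $\Phi(0)=1$. Let $W=\{w\in\R^n_+:\Phi(w)\gs e^{-p}\}$. For distinct $S,S'$, one of the sums $(kX)(S\setminus S')$ and $(kX)(S'\setminus S)$ has $L_p$ norm at least $A/2$. By Theorem \ref{latala}, Lemma \ref{witness} applies with $a=A/(2C_2)$. Let $w^S$ be the resulting witnesses.

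Put $\theta=q/(8p)$ and $\ccS(x)=\{S\in\ccS:kx\gs\theta w^S\}$. Log-concavity gives $\Phi(\theta w^S)\gs e^{-q/8}$, so by (\ref{pz})
$$
\P\big(|\ccS(Y)|\gs\tfrac12e^{7q/8}\big)\gs\tfrac12e^{-q/8}.
$$
Let $\bar C_0=4e^2C_0$. By (\ref{bn3}), $\P(Y(S)>\bar C_0q)\ls e^{-2q}$ for each $S\in\ccS$. Therefore the set
$$
B=\{x\in(0,\infty)^n:\ |\ccS(x)|\gs\tfrac12e^{7q/8},\ x(S)\ls\bar C_0q\mbox{ for all }S\in\ccS\}
$$
satisfies $\P(Y\in B)\gs\frac12e^{-q/8}-e^{-q}\gs e^{-q}\gs e^{-v}$.
\smallskip

\noindent{\bf Step 2.} Let $G=\{y\in(0,\infty)^n:\P(\Delta_T(\sigma y)\ls\delta)\gs e^{-2v}\}$. By (\ref{pz}), $\P(Y\in G)\gs e^{-2v}$. Lemma \ref{magn} provides $x\in B$, $y\in G$ and a set $J$ with $|J|\ls27v$ such that
\begin{equation}\label{compare}
x_i/4\ls y_i\ls4x_i\quad\mbox{for }i\notin J.
\end{equation}
By (\ref{count}) there is a family $\ccS'\subset\ccS(x)$ with $|\ccS'|\gs\frac12e^{7q/8}(27ev/r)^{-r}$ on which $S\cap J$ is constant.
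\smallskip

\noindent{\bf Step 3.} We apply Proposition \ref{signs} to $\ccA=\{S\setminus J:S\in\ccS'\}$ and $b=ky$, with $2v$ in place of $v$ and $\delta'=\delta+4\bar C_0q$ in place of $\delta$. Its second assumption holds because $y\in G$ and the parts $S\cap J$ cancel. For the first one, take the indices $i\in S\setminus J$ with $k_i>s$. There are at most $r/\sqrt s$ of them, and by (\ref{compare}) the other indices of $S\setminus J$ have total weight at most $4s\,x(S)\ls s\delta'$.

We obtain a set $D$ with $|D|\ls r$ such that $b(S\setminus(J\cup D))\ls15\delta'$ for at least $|\ccS'|\exp(-C_5r\log(2ev/r))$ sets $S\in\ccS'$. For these sets $\theta w^S_i\ls k_ix_i\ls4b_i$ outside $J$, and hence
$$
\frac{2q}a\,w^S(S\setminus(J\cup D))\ls\frac{2q}a\cdot\frac{60\delta'}\theta=\frac{960p\delta'}a .
$$
Insert this into (\ref{spread}) for the set $J\cup D$, which has at most $28v$ elements. Taking logarithms, we get
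$$
\frac78q\ls\frac{960p\delta'}a+\bar C_1r\log(ev/r),
$$
where $\bar C_1$ does not depend on $C_6$. If $C_6\gs\frac83\bar C_1$, the last term is at most $\frac38q$. Then $A=2C_2a\ls3840\,C_2\,p\,(4\bar C_0+\delta/q)$, which is the claim for $C_6$ large enough.
\end{dwd}

\section{Minoration with high probability}\label{sect5}

We now combine the preceding results. Isotropy is no longer assumed.

\begin{theo}\label{main}
There is an absolute constant $K$ with the following property. Let $X$ be an unconditional log-concave vector in $\R^n$, and let $p\gs1$ and $A>0$. Let $T\subset\R^n$ be a finite set with $|T|\gs e^p$ and $\|X_t-X_s\|_p\gs A$ for all distinct $s,t\in T$. Then for every $0<\va\ls1$
$$
\P\Big(\max_{s,t\in T}|X_t-X_s|\ls\va A\Big)\ls2\,|T|^{-1+K\va\log(e/\va)}.
$$
\end{theo}
\begin{dwd}
After deleting the coordinates which vanish almost surely and rescaling the others, we may assume that $X$ is isotropic. Increasing $p$ preserves the separation, so we may assume $p=\log|T|$. Fix a constant
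$$
\bar C_0>\max\{8C_0,\ 3C_6(3+2C_4)\}
$$
and rescale $T$ so that $A=\bar C_0p$. By (\ref{bn2}), distinct points of $T$ are then at Euclidean distance greater than $1$. Put $\delta=\va A$ and $L=\bar C_0\log(e/\va)$, and define $g$ as in Proposition \ref{reduce}. It suffices to show that
\begin{equation}\label{last}
g\ls L\va p+\log2,
\end{equation}
since this is the assertion with $K=\bar C_0(1+C_3\bar C_0)$.

Suppose that (\ref{last}) fails. Then $\P(\Delta_T(X)\ls\delta)\gs e^{-p}$, and Proposition \ref{reduce} provides $k$, $r$ and $T'$ such that $q=\log|T'|$ satisfies
$$
L(\va p+r)\ls q\ls p.
$$
In particular $r\ls q$ and $\delta\ls q$. We also have $r\log(ep/r)\ls(\va p+r)\log(e/\va)$. This is clear for $r\gs\va p$, and for $r<\va p$ it holds because $x\log(ep/x)$ increases on $(0,p]$. Consequently
\begin{equation}\label{sparse}
C_6r\log(10ep/r)\ls4C_6r\log(ep/r)\ls L(\va p+r)\ls q.
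\end{equation}
By (\ref{bn2}), $\|X_{u(t)}\|_p\ls2C_0p\ls A/4$ for $t\in T'$. So the set $T''=\{k1_{S(t)}:t\in T'\}$ has $e^q$ points, and $\|X_t-X_s\|_p\gs A/2$ for distinct $s,t\in T''$.

Let $X'$ be an independent copy of $X$, and let $Z=(X-X')/\sqrt2$. This vector is unconditional, log-concave and isotropic. By Jensen's inequality $\|Z_t-Z_s\|_p\gs A/3$ for distinct $s,t\in T''$. Lemma \ref{remainder}, applied to $Q=\{u(t):t\in T'\}$ and $B=\{x:\Delta_T(x)\ls\delta\}$, gives
$$
\P\big(\Delta_{T''}(Z)\ls2\delta+2C_4q\big)\gs e^{-10p}.
$$
By unconditionality we may replace each $k_i$ by $|k_i|$. In view of (\ref{sparse}), Proposition \ref{thin} applies to $Z$ and $T''$ with $v=10p$. It yields
$$
\frac{\bar C_0p}3=\frac A3\ls C_6p\Big(1+\frac{2\delta+2C_4q}q\Big)\ls C_6(3+2C_4)p.
$$
This contradicts the choice of $\bar C_0$, and (\ref{last}) follows.
\end{dwd}

Only the logarithm and the constant in the exponent can be improved, even when the coordinates are independent.

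\begin{prop}\label{example}
Let $X=\ccE$. For every $0<\va\ls1$ and $n\gs1$ there exist $p\gs n$, $A>0$ and $T\subset\R^n$ which satisfy (\ref{sep}) and for which
$$
\P(\Delta_T(X)\ls\va A)\gs|T|^{-1+\va/22}.
$$
\end{prop}
\begin{dwd}
Let $m=\lceil\exp(e^3/\va)\rceil$, so that $e^3\ls\va\log m\ls22$. Take $T=\{1,\dots,m\}^n$, $p=n\log m$ and $A=p/e$. For distinct $s,t\in T$ we have $\|X_t-X_s\|_p\gs\|\ccE_1\|_p\gs A$. Moreover $\Delta_T(x)\ls m\|x\|_1$, and $\sum_i|\ccE_i|$ has the gamma distribution with parameter $n$. The number $u=\va A/m$ satisfies $e^2n/m\ls u\ls n$. Hence
$$
\P(\Delta_T(X)\ls\va A)\gs e^{-u}\frac{u^n}{n!}\gs e^{-n}\Big(\frac{e^2}m\Big)^n=|T|^{-1+1/\log m}\gs|T|^{-1+\va/22}.
$$
\end{dwd}

For $0<\eta\ls1$ put $\va(\eta)=\eta/(K'\log(e/\eta))$, where $K'\gs1$ is an absolute constant with $2K(2+\log K')\ls K'$. Since $\log(e/\va(\eta))\ls(2+\log K')\log(e/\eta)$, Theorem \ref{main} gives
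\begin{equation}\label{eta}
\P(\Delta_T(X)\ls\va(\eta)A)\ls2\,|T|^{-1+\eta/2}.
\end{equation}
The first consequence recovers the minoration of \cite{BMM} and extends it to conditional laws. These laws need not be unconditional or log-concave.

\begin{coro}
Under the assumptions of Theorem \ref{main}, $\E\max_{t\in T}X_t\gs\frac18\va(\frac15)A$. Moreover, for every $0<\eta\ls1$ and every event $\Omega$ with $\P(\Omega)\gs4|T|^{-1+\eta}$,
$$
\E\Big(\max_{s,t\in T}|X_t-X_s|\ \Big|\ \Omega\Big)\gs\frac{\eta A}{2K'\log(e/\eta)}.
$$
\end{coro}
\begin{dwd}
Since $|T|\gs3$, the right side of (\ref{eta}) is less than $\frac34$ for $\eta=\frac15$. Together with $\E\Delta_T(X)=2\E\max_{t\in T}X_t$ this gives the first claim. For the second, note that the right side of (\ref{eta}) is at most $\frac12\P(\Omega)$.
\end{dwd}

The second consequence is an estimate of Kuelbs--Li type. A single small ball probability bounds the metric entropy of the index set, with leading constant as close to $1$ as we wish.

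\begin{coro}
Let $X$ be unconditional and log-concave, let $T$ be finite, and let $p\gs1$, $\delta>0$ and $0<\eta\ls1$. If $\P(\Delta_T(X)\ls\delta)\gs e^{-p}$, then $T$ can be covered by at most $(2e^p)^{1+\eta}$ balls of radius $K'\delta\eta^{-1}\log(e/\eta)$ in the distance $\|X_t-X_s\|_p$.
\end{coro}
\begin{dwd}
Let $A=\delta/\va(\eta)$, and let $T'$ be a maximal subset of $T$ with mutual distances at least $A$. The balls of radius $A$ centred in $T'$ cover $T$. If $|T'|<e^p$ we are done. Otherwise (\ref{eta}) gives $e^{-p}\ls2|T'|^{-1+\eta/2}$, and it remains to use $(1-\eta/2)^{-1}\ls1+\eta$.
\end{dwd}

\begin{thebibliography}{99}

\bibitem{AMS} S. Artstein, V. Milman and S. J. Szarek, Duality of metric entropy, \emph{Ann. of Math.} 159 (2004), 1313--1328.

\bibitem{B14} W. Bednorz, Some remarks on the Sudakov minoration, arXiv:1404.6045 (2014).

\bibitem{B26} W. Bednorz, Suprema of unconditional log-concave processes and the entropy of exponential tilts, arXiv:2612.33733 (2026).

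\bibitem{BMM} W. Bednorz, R. Martynek and R. Meller, Sudakov minoration for unconditional log-concave vectors, arXiv:2609.31782 (2026).

\bibitem{Bob} S. G. Bobkov and F. L. Nazarov, On convex bodies and log-concave probability measures with unconditional basis, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 53--69.

\bibitem{KL} J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, \emph{J. Funct. Anal.} 116 (1993), 133--157.

\bibitem{L97} R. Lata{\l}a, Sudakov minoration principle and supremum of some processes, \emph{Geom. Funct. Anal.} 7 (1997), 936--953.

\bibitem{L99} R. Lata{\l}a, On the equivalence between geometric and arithmetic means for log-concave measures, in \emph{Convex Geometric Analysis}, MSRI Publ. 34, Cambridge Univ. Press, 1999, 123--127.

\bibitem{L11} R. Lata{\l}a, Weak and strong moments of random vectors, \emph{Banach Center Publ.} 95 (2011), 115--121.

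\bibitem{L12} R. Lata{\l}a, Moments of unconditional logarithmically concave vectors, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, Springer, 2012, 301--315.

\bibitem{L14} R. Lata{\l}a, Sudakov-type minoration for log-concave vectors, \emph{Studia Math.} 223 (2014), 251--274.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MMP} S. Mendelson, E. Milman and G. Paouris, Generalized dual Sudakov minoration via dimension reduction -- a program, \emph{Studia Math.} 244 (2019), 159--202.

\bibitem{Mou} J. Mourtada, Quantitative characterization of Gaussian small ball probabilities, arXiv:2611.17071 (2026).

\bibitem{OT} I. Olkin and Y. L. Tong, Peakedness in multivariate distributions, in \emph{Statistical Decision Theory and Related Topics IV}, Vol. 2, Springer, 1988, 373--383.

\bibitem{PP} J. Park and H. T. Pham, On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes, \emph{Ann. of Math.} 199 (2024), 1293--1321.

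\bibitem{Pro} F. Proschan, Peakedness of distributions of convex combinations, \emph{Ann. Math. Statist.} 36 (1965), 1703--1706.

\bibitem{Sud} V. N. Sudakov, Gaussian measures, Cauchy measures and $\va$-entropy, \emph{Soviet Math. Dokl.} 10 (1969), 310--313.

\bibitem{T88} M. Talagrand, An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities, \emph{Proc. Amer. Math. Soc.} 104 (1988), 905--909.

\bibitem{T94} M. Talagrand, The supremum of some canonical processes, \emph{Amer. J. Math.} 116 (1994), 283--325.

\bibitem{Zh} H. Zhang, Weak and strong moments of log-concave measures, arXiv:2611.18867 (2026).

\end{thebibliography}

\end{document}
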